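# Tight Bounds on Partial Retraining for Learned Cardinality Estimation under Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeighami and Shahabi (2024a) showed that a learned model left unchanged for $k$ insertions has error $\Omega(\sqrt k)$, and pointed to partial retraining as the way to keep insertions cheap. We determine how much partial retraining can save for one-dimensional cardinality estimation. Suppose a static model needs $M$ bits, becomes stale after $K$ insertions, and a query may read $t$ memory cells. Over $n$ insertions, the optimal number of cells rewritten per insertion is $\tilde\Theta(M^{1/t}/K+M/n)$ for rank queries and $\tilde\Theta(M^{2/t}/K+M/n)$ for range queries. We give $M$ and $K$ in terms of the error, the distribution shift, and whether the distribution is known. For every fixed $t$, our bounds match up to constant factors. The lower bounds hold in the cell-probe model, so they cover every model architecture and training algorithm. As a consequence, the optimal time per operation for error $\epsilon\le n^{0.49}$ is $\Theta(\log n/\log(\epsilon\log n))$.

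## 1 Introduction

A learned cardinality estimator answers counting queries from a model of the data. Insertions change the correct answers, so the model has to be retrained. Zeighami and Shahabi (2024a) gave the first theoretical analysis of this process. Their Theorem 3.1 shows that even for i.i.d. data, a model with error $\epsilon$ survives only $O(\epsilon^2)$ insertions. Rebuilding it this often is expensive, so they turn to *partial retraining*, which keeps many small models and refreshes a few at a time. Their Theorem 4.4 uses this idea to reach any error in one dimension, with $O(\log n)$ time per operation in addition to the cost of the models.

Their lower bound applies only to a model that is frozen entirely, so it does not say how far this construction can be improved. There is a trade-off to be understood: splitting a model into more parts makes retraining cheaper, but a query must then consult more parts. Classical lower bounds for partial sums (Fredman & Saks, 1989; Pătraşcu & Demaine, 2006) do not resolve it. They concern exact answers, and they fix the number of probes only up to a constant factor. As we will see, the whole benefit of knowing the distribution lies inside that factor.

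In this paper, we determine this trade-off, including its exponent.

### 1.1 Summary of Results

Let $\delta$ measure distribution shift. Our bounds depend on two quantities:

$$K=\min\{\epsilon^2,\ \epsilon/\delta\},\qquad M=\begin{cases}n/K&\text{if the reference distribution is known,}\\ n/\epsilon&\text{if it is unknown.}\end{cases}\tag{1}$$

Up to constants, $K$ is the number of insertions a model survives, and $M$ is the number of bits a static model needs. Full retraining therefore writes about $M/K$ bits per insertion.

**Partial Retraining.** With $t$ probes per query, $M$ can be replaced by $M^{1/t}$ for rank queries and by $M^{2/t}$ for range queries, apart from the cost of writing the model once. No method does better (Theorem 4.1). Table 1 shows the resulting errors.

| Data | $K$ | $M$ | Rank queries | Range queries |
|---|---|---|---|---|
| Known distribution, no shift | $\epsilon^2$ | $n/\epsilon^2$ | $n^{1/(2t+2)}$ | $n^{1/(t+2)}$ |
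| Unknown distribution, no shift | $\epsilon^2$ | $n/\epsilon$ | $n^{1/(2t+1)}$ | $n^{1/(t+1)}$ |
| Constant shift | $\Theta(\epsilon)$ | $\Theta(n/\epsilon)$ | $n^{1/(t+1)}$ | $n^{2/(t+2)}$ |

*Table 1. The smallest achievable error, up to polylogarithmic factors, with a fixed number $t$ of probes, polylogarithmic cell size, and polylogarithmically many writes per insertion.*

**Distribution Shift.** Shift is free up to $\delta=1/\epsilon$. Constant shift squares the best error available for a known, fixed distribution. In Table 1, having to learn a fixed distribution costs a range query exactly one probe.

**Running Time.** The $O(\log n)$ time of Zeighami and Shahabi (2024a) can be lowered to $O(\log n/\log(\epsilon\log n))$, and no further, even for uniform data (Corollary 4.3).

**Exact Counting.** Our lower bound also gives the exact exponent, $2/t$, of the cell-probe update cost of exact one-dimensional range counting with $t$ probes (Corollary 4.4).

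The main new tool is Lemma 3.2, which limits how well one cell can serve both endpoints of a range. Related work and all proofs are in the appendix.

## 2 Preliminaries

### 2.1 Problem Setting

**Setup.** Keys $X_1,\dots,X_n\in[0,1]$ are inserted one at a time. Let $r_i(x)=|\{l\le i:X_l\le x\}|$. After $i$ insertions, a *rank query* $y$ asks for $r_i(y)$, and a *range query* $(x,y]$ asks for $r_i(y)-r_i(x)$.

**Data Distribution and Distribution Shift.** The keys are independent, and $X_i$ has density $g_i\le2$. Given $\delta\in[0,1]$, the sequence $g_1,\dots,g_n$ is *admissible* if $\|g_i-g\|_\infty\le\delta$ for all $i$, where $g$ is a reference density. In the *known* setting, $g\equiv1$. In the *unknown* setting, $g$ is arbitrary and is not given to the estimator. Corollary 4.2 treats shift in total variation.

### 2.2 Learned Estimators with Partial Retraining

An estimator has a memory of $2^w$ cells of $w$ bits each, and may use public random coins. It knows $n$, $\epsilon$ and $\delta$.

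- After insertion $i$, a *trainer* inspects $X_1,\dots,X_i$ and overwrites any cells it chooses.
- A *query algorithm* receives $i$ and the query, adaptively reads at most $t$ cells, and returns an estimate.

All computation is free. The cells may hold model parameters, counters, samples or anything else.

**Problem Definition.** The estimator has *error* $\epsilon$ if its expected absolute error is at most $\epsilon$ for every admissible sequence, every $i$ and every query. It has *write cost* $u$ if, for every admissible sequence, the expected total number of writes is at most $un$. Let $u^*$ be the infimum of the write costs of estimators with error $\epsilon$ and $t$ probes.

Logarithms are base 2, and $c,C$ denote universal positive constants. Throughout, $n$ exceeds a universal constant and

$$\epsilon\ge1,\qquad w\ge20\log n,\qquad 1\le t\le\log n,\qquad Kw^6\le n.\tag{2}$$

For $\delta=0$, the last condition reads $\epsilon\le\sqrt n/w^3$.

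## 3 Analysis through Probe Capacity

We separate two questions. The static problem asks what one probe can reveal about one batch of insertions. The dynamic problem asks how to divide $t$ probes among batches of different ages.

### 3.1 The Static Problem

A function that varies little between neighboring grid points can be stored with a constant number of bits per grid point.

**Lemma 3.1.** *Let $D:[0,1]\to[-n,n]$ be a random function and $m\geq 1$ an integer, called the resolution. Suppose $\mathbb E|D(x)-D(y)|\le\eta$ whenever $|x-y|\le1/m$. Then $D$ can be stored in either of two forms:*

- *a **plain table** of $O(1+m/w)$ cells, in which one probe estimates $D(x)$ for any $x$;*
- *a **pair table** of $O(1+m^2/w^2)$ cells, in which one probe estimates both $D(x)$ and $D(y)$ for any $x,y$.*

*Each estimate has expected error at most $2\eta+1/n$.*

The next lemma shows that both sizes are necessary, even if the query algorithm gets free advice and is accurate on only a small fraction of queries.

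Let $U,U'$ be disjoint sets of size $m$, and let $Y_v$, $v\in U\cup U'$, be independent real random variables. Put $\beta_v=\sup_y\Pr[|Y_v-y|\le2\epsilon]$, and let $\bar\beta$ be the average of the $\beta_v$. A pair $e=(a,b)\in U\times U'$ has target $Y_e=Y_b-Y_a$. A number is *accurate* for $e$ if it is within $2\epsilon$ of $Y_e$.

**Lemma 3.2.** *Let $\pi$ be a random word of a fixed prefix-free code, $T$ a random memory, and $L$ a random set of addresses. All three may depend arbitrarily on the $Y_v$. Let $\phi$ and $\alpha$ be deterministic functions.*

*(a) The expected fraction of pairs $e$ for which $\phi(\pi,e)$ is accurate is at most $\mathbb E|\pi|/m+3\bar\beta$. This also holds for the targets $Y_e=Y_b$.*

*(b) For every integer $k\ge1$, the expected fraction of pairs $e$ for which $\alpha(\pi,e)\in L$ and $\phi(\pi,e,T[\alpha(\pi,e)])$ is accurate is at most*

$$\frac{\mathbb E|\pi|}{m}+3\bar\beta+\frac wk+\frac{k^2\,\mathbb E|L|}{m^2}.$$

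In our application, $\pi$ lists the most recently written cells and $L$ contains somewhat older ones. The set $L$ may be far too large to include in the advice.

### 3.2 The Dynamic Problem

Suppose a table may rewrite about $B$ bits per $K$ insertions, and let $Kz_j$ be the number of insertions that $j$ probes can cover. With no probes, $z_0=1$.

A table refreshed every $Kz$ insertions can have $Bz$ bits. As a plain table, it covers $KBz$ insertions and takes one probe per endpoint. As a pair table, it covers $K\sqrt{wBz}$ insertions and takes one probe in total. The remaining probes must cover the insertions made since the last refresh. This suggests the following definition.

**Definition 3.3.** For $B\ge w$, the *probe capacities* $z_j=z_j(B)$ are $z_{-1}=0$, $z_0=1$ and, for $j\geq1$,

$$z_j=Bz_{j-1}\ \ \text{(rank)},\qquad z_j=\max\{Bz_{j-2},\ \sqrt{wBz_{j-1}}\}\ \ \text{(range)}.$$

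Let $B_t(M)$ be the least $B\ge w$ with $z_t(B)\ge M$.

**Lemma 3.4.** *The capacities are nondecreasing in $j$, and $z_1\ge w$. For range queries, $z_j=Bz_{j-2}$ when $j\ge3$. Moreover, $B_t(M)$ is the larger of $w$ and*

$$\begin{cases}M^{1/t}&\text{for rank queries,}\\ (M^2/w)^{1/t}&\text{for range queries and odd }t,\\ \min\{M^{2/t},\,(M^4/w^3)^{1/(2t-1)}\}&\text{for range queries and even }t.\end{cases}$$

*For $s\ge1$ we have $B_t(sM)\le s^{4/t}B_t(M)$. In particular, multiplying $M$ by a fixed polynomial in $t$ changes $B_t(M)$ by only a constant factor.*

## 4 Results

### 4.1 The Cost of Partial Retraining

Our main result is that no estimator improves on the recursion of Definition 3.3.

**Theorem 4.1.** *Assume (2), and let $K,M$ be as in (1). In both settings and for both query types,*

$$c\,t^{-11}\,\Psi\ \le\ u^*\ \le\ C\,t^3\,\Psi,\qquad\text{where}\qquad \Psi=\frac{B_t(M)}{wK}+\frac{M}{wn}.$$

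For fixed $t$, this determines $u^*$ up to a constant factor in $n$, $\epsilon$, $\delta$ and $w$ simultaneously. The first term of $\Psi$ is the cost of keeping the model current. The second is the cost of writing it once.

The estimator that achieves the bound is deterministic, has a fixed retraining schedule, and reads cells non-adaptively. Randomization, drift detection and adaptive routing can therefore save at most a factor polynomial in $t$.

The hard instances have densities in $[1/2,3/2]$, and their pairwise total variation is at most $\delta$ even after conditioning on an interval. They thus lie in the bounded-density class that Zeighami and Shahabi (2024a) show to be distribution learnable. In the known setting with $\delta\le1/\epsilon$, the hard instance is simply i.i.d. uniform data.

Our upper bound assumes a pointwise bound on the shift. Total variation suffices when the error is averaged over queries.

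**Corollary 4.2.** *Theorem 4.1 remains true if the condition $\|g_i-g\|_\infty\le\delta$ is replaced by $\frac12\|g_i-g\|_1\le\delta$, and the error is averaged over queries with independent uniform endpoints.*

### 4.2 Running Time

Theorem 4.1 charges the trainer only for writes. We next charge for all work.

**Corollary 4.3.** *Let $w=\Theta(\log n)$ and $1\le\epsilon\le n^{0.49}$. On a word RAM, the optimal value of the maximum of amortized insertion time and worst-case query time is*

$$\Theta\!\left(\frac{\log n}{\log(\epsilon\log n)}\right).$$

*This holds in both settings, for both query types and for every $\delta$. The upper bound uses $O(M)$ words.*

Thus constant time per operation is possible exactly when $\epsilon=n^{\Omega(1)}$. Knowledge of the distribution affects only the constant factor.

### 4.3 Exact Counting

**Corollary 4.4.** *Fix $t$, and let $w=\log^{O(1)}n$. Exact range counting with $t$ probes, under $n$ insertions from a universe of size $2n$, has optimal amortized update cost $\tilde\Theta(n^{2/t})$ in the cell-probe model. The lower bound holds for uniformly random insertions.*

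The simple method for a range query subtracts two rank queries and gives each half of the probes. For even $t$, this method already has the optimal exponent.

## 5 Conclusion and Future Work

We have characterized the cost of partial retraining for one-dimensional cardinality estimation, in terms of error, query cost, distribution shift and prior knowledge of the distribution. The bounds are tight for every fixed number of probes. When $t$ grows, a gap polynomial in $t$ remains. Two other questions are left open: matching the lower bound for worst-case queries when only total variation is bounded, and finding the exponents in higher dimensions.

## A Related Work

The closest work is Zeighami and Shahabi (2024a). The horizons $\epsilon^2$ and $\epsilon/\delta$ both appear in their analysis, and Step 1 of our lower bound extends their Theorem 3.1 to shift and to data-dependent retraining times. Zeighami and Shahabi (2024b) bound the size of static models, and Croquevielle et al. (2026) prove lower bounds for learned indexes. Neither bounds the cost of retraining.

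For exact partial sums, Pătraşcu and Demaine (2006) prove $t_q(\log w+\log(t_u/t_q))=\Omega(\log n)$ for updates of constant size, where $t_q$ and $t_u$ are the query and update times. Husfeldt and Rauhe (2003) treat nondeterministic and promise variants. These bounds leave a constant factor in the exponent of $t_u$ unspecified. Update–query trade-offs have also been studied in algebraic models (Burkhard et al., 1981) and in the indexability model (Yi, 2008). Those models restrict what a cell may hold, and we make no claim of novelty for exponents within them. Nekrich (2009) gives upper bounds for dynamic counting with additive error. Jayaram et al. (2024) study memory writes as a resource in streaming.

Our lower bound uses the chronogram method of Fredman and Saks (1989), which groups cells by the time they were last written. For rank queries, the exponent $1/t$ comes from a careful application of that method to our hard instances. The exponent $2/t$ requires Lemma 3.2(b), and we know of no earlier cell-probe bound with this exponent, even for exact answers. Larsen (2012) also forces several probes per epoch, using cell sampling for a two-dimensional problem. Our use of Finner's inequality is in the spirit of the read-$k$ bounds of Gavinsky et al. (2015).

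Our upper bound combines three familiar ideas: rebuilding static structures on several time scales (Bentley & Saxe, 1980), packing small counts into words (Dietz, 1989), and tracking deviations from a prediction (Cormode et al., 2005).

## B Proofs

### B.1 Proof of Lemma 3.1

Divide $[0,1]$ into $m$ equal bins. Divide the bins into consecutive groups of $\ell=\lfloor w/20\rfloor$, the last possibly smaller.

Consider a group with grid points $x_0<x_1<\cdots$, and let $V=\sum_k|D(x_k)-D(x_{k-1})|$. Let $h$ be the least positive multiple of $1/n$ with $h\ge V/\ell$, and let $d_k=\lfloor D(x_k)/h\rfloor$.

Store the integers $nh\in[1,2n^2]$ and $d_0\in[-n^2,n^2]$ in $3\log n$ bits each. Store each difference $d_k-d_{k-1}$ in signed unary, using $|d_k-d_{k-1}|+2$ bits. The differences take at most $V/h+3\ell\le4\ell$ bits. The group therefore takes at most $6\log n+4\ell\le w/2$ bits.

A plain table has one cell per group, and a pair table has one cell per pair of groups. To estimate $D(x)$, return $hd_k$, where $x_k$ is the left end of the bin containing $x$. The error is at most

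$$V/\ell+1/n+|D(x)-D(x_k)|,\tag{3}$$

whose expectation is at most $2\eta+1/n$. ∎

### B.2 Proof of Lemma 3.2

We use the following case of the inequality of Finner (1992). Suppose $f_1,f_2,\dots$ are finitely many nonnegative functions of independent random variables, and each variable is an argument of at most $m$ of them. Then

$$\mathbb E\prod_l f_l^{1/m}\le\prod_l(\mathbb Ef_l)^{1/m}.$$

We also need to account for the advice. Suppose that for each codeword $p$ we have a random variable $Z_p$ with $\mathbb E2^{Z_p}\le2^A$. By the inequalities of Jensen and Kraft,

$$\mathbb E[Z_\pi-|\pi|]\le\log\sum_p2^{-|p|}\,\mathbb E2^{Z_p}\le A.\tag{4}$$

**Part (b).** Fix a codeword $p$. View the pairs as the edges of the complete bipartite graph on $U\cup U'$, and partition them into classes according to the address $\alpha(p,e)$.

A simple graph whose spanning forest has $f$ edges has at most $f(f+1)/2\le f^2$ edges. So while a class has at least $k^2$ edges, we can remove from it a forest with exactly $k$ edges. Doing this in every class gives at most $m^2/k$ edge-disjoint forests and leaves fewer than $k^2$ edges in each class. These forests depend only on $p$.

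For a forest $F$ and a cell content $y\in\{0,1\}^w$, let $H_{F,y}$ count the edges $e\in F$ for which $\phi(p,e,y)$ is accurate. Root each tree of $F$, and reveal its variables with parents before children. When the child endpoint of an edge $(a,b)$ is revealed, that edge is accurate with conditional probability at most $\beta_a+\beta_b$. Hence

$$\mathbb E2^{H_{F,y}}\le\prod_{(a,b)\in F}(1+\beta_a+\beta_b).$$

Let $H_F=\max_yH_{F,y}$. Summing over $y$ and using $1+x\le2^{3x/2}$ for $x\ge0$ gives

$$\log\mathbb E2^{H_F}\le w+\tfrac32\sum_{(a,b)\in F}(\beta_a+\beta_b).$$

Every vertex has degree $m$, so it lies in at most $m$ forests. The sum of $\beta_a+\beta_b$ over all pairs is $2m^2\bar\beta$. For $Z_p=\frac1m\sum_FH_F$, Finner's inequality therefore gives

$$\log\mathbb E2^{Z_p}\le m\,(w/k+3\bar\beta).$$

All edges of a forest read the same cell. So the number of pairs counted in (b) is at most $mZ_\pi+k^2|L|$. Apply (4) and divide by $m^2$.

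**Part (a).** Fix $p$, and let $H_e$ indicate that $\phi(p,e)$ is accurate. For either kind of target, $\mathbb E2^{H_e}\le1+\beta_b$. For $Z_p=\frac1m\sum_eH_e$, Finner's inequality gives $\log\mathbb E2^{Z_p}\le3m\bar\beta$. Apply (4) and divide by $m$. ∎

### B.3 Proof of Lemma 3.4

For rank queries, $z_t=B^t$. For range queries, $z_1=\sqrt{wB}\ge w$ and $z_2=\max\{B,(wB)^{3/4}\}$, so $z_2/z_1\in[1,B]$.

Suppose that $j\ge3$, $z_{j-2}\ge w$ and $z_{j-1}/z_{j-2}\in[1,B]$. Then

$$\sqrt{wBz_{j-1}}\le B\sqrt{wz_{j-2}}\le Bz_{j-2}.$$

So $z_j=Bz_{j-2}$ and $z_j/z_{j-1}\in[1,B]$. By induction,

$$z_t=w^{1/2}B^{t/2}\ \ (t\text{ odd}),\qquad z_t=\max\{B^{t/2},\ w^{3/4}B^{t/2-1/4}\}\ \ (t\text{ even}).$$

Solving for $B$ gives the stated formulas. Every exponent of $B$ above is at least $t/4$, which gives the last claim. ∎

### B.4 Proof of Theorem 4.1: Upper Bound

Let $\eta=\epsilon/(20t)$ and $\lambda=K/(80t)^2$, so that $2\sqrt\lambda+4\delta\lambda\le\eta$.

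**Residuals.** For a run $I$ of consecutive insertions, define

$$D_I(x)=|\{l\in I:X_l\le x\}|-|I|\,G(x).$$

In the known setting, $G(x)=x$. In the unknown setting, $G=r_\sigma/\sigma$ for a *snapshot time* $\sigma$ that precedes $I$ and satisfies $|I|\le\sigma$. For a fixed $G$, residuals add over disjoint runs.

Suppose $|I|\le\lambda m$ and $|x-y|\le1/m$. The mean of $D_I(x)-D_I(y)$ is at most $2\delta|I|/m\le2\delta\lambda$ in absolute value. Its variance is at most $2|I|/m$ from the run itself. In the unknown setting, $G$ adds at most $(|I|/\sigma)^2\cdot2\sigma/m\le 2|I|/m$. The variance is thus at most $4\lambda$, and

$$\mathbb E|D_I(x)-D_I(y)|\le\eta.\tag{5}$$

**Construction.** Fix $B\ge w$. We define a structure $\mathcal S_j$ that answers queries on $D_I$ with $j$ probes, for a growing run with $|I|\le\lambda z_j$.

The structure $\mathcal S_0$ stores nothing and returns 0. By (5) with $m=1$, its expected error per endpoint is at most $\eta$.

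For $j\ge1$, choose a table type and an index $j'$ as follows.

- For rank queries, use a plain table and $j'=j-1$.
- For range queries with $z_j=Bz_{j-2}$, use a plain table and $j'=j-2$.
- For all other range queries, use a pair table and $j'=j-1$.

Let $P_j=\lceil\lambda z_{j'}\rceil$. Whenever $|I|$ reaches a positive multiple of $P_j$, rewrite the table with $D_I$ at resolution $\lceil z_j\rceil$, and restart $\mathcal S_{j'}$ on an empty run. Pass every other insertion to $\mathcal S_{j'}$. Its run has length at most $P_j-1<\lambda z_{j'}$, as required.

A query uses $j-j'$ probes on the table and adds the answer of $\mathcal S_{j'}$. A table not yet written in the current run counts as zero. The query algorithm can recognize this case from $i$.

**Accuracy and Write Cost.** By (5) and Lemma 3.1, $\mathcal S_j$ has expected error at most $\eta+j(2\eta+1/n)$ per endpoint.

Since $z_j\ge w$, a plain table has $O(z_j/w)$ cells and a pair table has $O(z_j^2/w^2)$ cells. In all three cases above, this is $O(Bz_{j'}/w)$. Each table thus costs $O(B/(w\lambda))$ amortized writes per insertion. Tables with $P_j>n$ are never written and need no memory, and the others fit within $2^w$ cells.

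**Known Setting.** Take $B=B_t(n/\lambda)$, which is $O(B_t(M))$ by Lemma 3.4. Run $\mathcal S_t$ on all insertions, and use $r_i(x)=ix+D_I(x)$. The expected error of a query is at most $2(3t\eta+t/n)\le\epsilon$. The write cost is $O(tB/(w\lambda))=O(t^3\Psi)$.

**Unknown Setting.** Take $B=B_t(2n/\eta)$, which is again $O(B_t(M))$. Change only the outermost table of $\mathcal S_t$, as follows. Take a snapshot at every positive multiple of $P_t$ and at every power of two below $P_t$. At a snapshot time $\sigma$, store $r_\sigma$ itself at resolution $\lceil2\sigma/\eta\rceil\le\lceil z_t\rceil$, and restart $\mathcal S_{t'}$ with $G=r_\sigma/\sigma$. Since $g_i\le2$, Lemma 3.1 applies to $r_\sigma$ with the same $\eta$.

At time $i$, the latest snapshot satisfies $i-\sigma<\min\{\sigma,P_t\}$. For $I=\{\sigma+1,\dots,i\}$ we have

$$r_i(x)=\frac i\sigma\,r_\sigma(x)+D_I(x).$$

Since $i/\sigma\le2$, the expected error per endpoint is at most $(2t+3)\eta+(t+1)/n\le\epsilon/2$.

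The periodic rewrites cost $O(tB/(w\lambda))$ per insertion, as before. It remains to count the writes at powers of two.

- If the outermost table is plain, these total $O(\log n+n/(\eta w))=O(\log n+tM/w)$.
- If it is a pair table, they total $O(\log n+z_t^2/w^2)=O(\log n+Bz_{t'}/w)$. By Lemma 3.4, this case requires $t=1$, or $t=2$ and $B<w^3$. In both cases $z_{t'}\le w^2\le n/K$.

Since $\log n\le n/K$ and $B\ge w$, either total is $O(tn\Psi)$. ∎

### B.5 Proof of Theorem 4.1: Lower Bound

Fix an estimator with error $\epsilon$ and write cost $u$. For a large universal constant $C_1$, set

$$\gamma=\frac1{40t^2},\qquad\Lambda=C_1t^5,\qquad\kappa=\lceil\Lambda K\rceil.$$

By (2), $8\Lambda K\le n$ for large $n$. Hence $4\kappa\le n$ and $M\ge n/K\ge8\Lambda$.

#### B.5.1 The Hard Instance

The instance has levels $0,\dots,t$. It depends on positive integers

$$1=m_0\le\dots\le m_{t-1}\qquad\text{and}\qquad m_t\le2M/\Lambda,$$

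which we choose later. Level $j$ divides $[0,1]$ into $2m_j$ equal bins. A level $j<t$ divides time into blocks of $\kappa m_j$ insertions. Level $t$ has a single block containing all insertions.

Each level has a weight $p_j$ and is either *flat* or *tilted*.

- If $\delta\epsilon\le1$, the levels are flat and $p_j=1/(8t)$.
- If $\delta\epsilon>1$, the levels are tilted and $p_j=\delta/(8t)$.
- As an exception, in the unknown setting level $t$ is always tilted and $p_t=1/4$.

For each level, block and bin, choose an independent *tilt* $\xi$. It is uniform on $[-1,1]$ at a tilted level and zero at a flat level.

Each key independently receives label $j$ with probability $p_j$. Keys with no label are uniform on $[0,1]$. A key with label $j$ picks a uniformly random level-$j$ bin. Its relative position in that bin has density $1+\xi$ on $[0,\frac12)$ and $1-\xi$ on $[\frac12,1]$, where $\xi$ is the tilt of that level, block and bin.

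Given the tilts, the keys are independent with densities $g_i=1+\sum_jp_jh_{j,i}$. Here $|h_{j,i}|\le1$, $h_{j,i}=0$ at flat levels, and $h_{t,i}=h_t$ does not depend on $i$. Take $g=1$ in the known setting and $g=1+h_t/4$ in the unknown setting. Then $\|g_i-g\|_\infty\le\delta/4$ and $\frac12\le g_i\le\frac32$, so the sequence is admissible. After conditioning on an interval $R$, two of these distributions have total variation at most $\int_R|g_i-g_l|\big/\int_Rg_i\le\delta$, as claimed in Section 4.1.

Independently, choose a uniform integer time $\tau\in(n/2,n]$ and uniform points $x\in[0,\frac12)$ and $y\in[\frac12,1)$. At time $\tau$, ask the range query $(x,y]$ or the rank query $y$. By Markov's inequality,

$$\Pr[\text{the answer has error at most }2\epsilon]\ge\tfrac12.\tag{6}$$

**Ages of Cells.** For $0\le j<t$, let $N_j=2\kappa m_j$. Call level $j$ *usable* if $j=t$ or $N_j\le n/2$. Level 0 is usable.

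For usable $j<t$, let $W_j$ be the set of cells written during the last $N_j$ insertions up to time $\tau$. For all other $j\in\{0,\dots,t\}$, let $W_j$ be the set of all cells written up to time $\tau$. Put $W_{-1}=W_{-2}=\emptyset$. These sets increase with $j$, and

$$\mathbb E|W_j|\le2uN_j=4u\kappa m_j\qquad(0\le j<t).\tag{7}$$

Indeed, for usable $j$, each write is counted for at most $N_j$ of the at least $n/2$ values of $\tau$. For the other $j$, we have $un\le2uN_j$.

When we use a set $W$ of cells as advice, we list their addresses and current contents. This takes $(2w+1)|W|+1\le3w|W|+1$ bits in a prefix-free code. For $W_{-1}$ and $W_{-2}$ we use the code consisting of the empty word.

#### B.5.2 Reduction to Lemma 3.2

Fix a usable level $j$. If $j<t$, take the last complete level-$j$ block within the last $N_j$ insertions. Such a block exists because $N_j$ is twice the block length. If $j=t$, take the first $\tau$ insertions. Call the keys with label $j$ in this stretch *active*.

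Condition on the following information, denoted $\mathcal G_j$:

- the public coins, the time $\tau$, and all labels;
- the relative positions of $x$ and $y$ within their level-$j$ bins;
- the bins of the active keys;
- the values of all other keys among the first $\tau$.

Let $U$ and $U'$ be the level-$j$ bins in the left and right halves of $[0,1]$. For a bin $v$, let $\theta_v$ be the relative position of $x$ if $v\in U$, and that of $y$ if $v\in U'$. Let $Y_v$ count the active keys in $v$ whose relative position is at most $\theta_v$.

Given $\mathcal G_j$, four properties hold.

1. The $Y_v$ are independent. This is because each bin has its own tilt, and $\mathcal G_j$ reveals nothing about the tilts of the active keys.
2. The bins of $x$ and $y$ form a uniform pair $e=(a,b)\in U\times U'$, independent of the keys.
3. The true answer is a known function of $e$ plus $Y_e$, where $Y_e=Y_b-Y_a$ for range queries and $Y_e=Y_b$ for rank queries.
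4. A known memory $T_0$ agrees with the current memory outside $W_j$. It is the memory at time $\tau-N_j$ if $j<t$, and the initial memory if $j=t$.

We may therefore apply Lemma 3.2 conditionally on $\mathcal G_j$, with $m=m_j$, and then take expectations. We claim that

$$3\,\mathbb E\bar\beta\le\gamma.\tag{8}$$

Fix a bin $v$. Let $\nu$ be its number of active keys, and let $\bar\theta=\min\{\theta_v,1-\theta_v\}$. Given $\tau$, the variable $\nu$ is binomial. Its mean $\mu$ equals $p_j\kappa/2$ if $j<t$, and is at least $p_t\Lambda n/(8M)$ if $j=t$. Substituting the weights gives

$$\mu\ge\frac{\Lambda\epsilon^2}{64t}\ \text{ at a flat level},\qquad\mu\ge\frac{\Lambda\epsilon}{64t}\ \text{ at a tilted level}.$$

An interval of length $4\epsilon$ contains at most $5\epsilon$ integers, so it suffices to bound the point probabilities of $Y_v$.

At a flat level, $Y_v$ is $\mathrm{Bin}(\nu,\theta_v)$, whose point probabilities are at most $C/\sqrt{(\nu+1)\bar\theta}$. Hence $\beta_v\le C\sqrt{\epsilon^2/((\nu+1)\bar\theta)}$.

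At a tilted level, $Y_v$ is $\mathrm{Bin}(\nu,\theta_v+\xi\bar\theta)$ with $\xi$ uniform on $[-1,1]$. Each value $l$ has probability at most

$$\frac1{2\bar\theta}\int_0^1\binom\nu l q^l(1-q)^{\nu-l}\,dq=\frac1{2\bar\theta(\nu+1)}.$$

Since $\beta_v\le\sqrt{\beta_v}$, this gives $\beta_v\le C\sqrt{\epsilon/((\nu+1)\bar\theta)}$.

Finally, $\bar\theta$ is independent of $\nu$, with $\mathbb E\,\bar\theta^{-1/2}=2\sqrt2$, and $\mathbb E[(\nu+1)^{-1}\mid\tau]\le1/\mu$. In both cases, Jensen's inequality gives $\mathbb E\beta_v\le C\sqrt{t/\Lambda}$. This proves (8) when $C_1$ is large enough.

#### B.5.3 Bounding the Write Cost

**Step 1: Writes must be frequent.** Take $m_0=\dots=m_{t-1}=1$ and $m_t=\lceil M/\Lambda\rceil$. Apply Lemma 3.2(a) at level 0 with empty advice. If $W_0=\emptyset$, then the answer is determined by $T_0$ and $e$. By (6), (7) and (8),

$$\tfrac12\le\Pr[W_0\ne\emptyset]+\gamma\le4u\kappa+\gamma.$$

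Hence $u\kappa\ge1/16$.

**Step 2: The model must be written once.** On the same instance, apply Lemma 3.2(a) at level $t$ with advice $W_t$. The advice determines the whole memory, so

$$\tfrac12\le(3wun+1)/m_t+\gamma.$$

Since $m_t\ge M/\Lambda\ge8$, we obtain

$$u\ge\frac{M}{9\Lambda wn}.\tag{9}$$

**Step 3: The capacity must reach $M/\Lambda$.** Set $B=8wu\kappa/\gamma^3$. By Step 1, $B\ge w$. Suppose for a contradiction that $z_t(B)\le M/\Lambda$. Use the instance with $m_j=\lceil z_j(B)\rceil\le2z_j$ for all $j$.

Let $E_j$ be the event that the query reads no cell of $W_j\setminus W_{j-1}$ and at most one cell of $W_{j-1}\setminus W_{j-2}$. We first show that $E_j$ occurs for some usable $j$.

Let $Q$ be the set of cells read, and let $j\geq0$ be the least index with $|Q\cap W_j|\le j$. It exists because $|Q|\le t$. By minimality, $|Q\cap W_{j-1}|\ge j$ and $|Q\cap W_{j-2}|\ge j-1$, so $E_j$ occurs. If $j$ is not usable, then $j<t$ and $W_j=W_t$. In that case $Q\cap W_t\subseteq W_{j-1}\subseteq W_{t-2}$, so $E_t$ occurs.

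Now fix a usable $j$. We bound the probability that $E_j$ occurs and the answer has error at most $2\epsilon$.

Let the advice $\pi$ list $W_{j'}$, where $j'=j-1$ for rank queries and $j'=j-2$ for range queries. If $j'<0$, the advice is empty. Otherwise $m_j\ge Bz_{j'}$, so (7) and Step 1 give

$$\frac{\mathbb E|\pi|}{m_j}\le\frac{24wu\kappa+1}{B}\le5\gamma^3\le\gamma.\tag{10}$$

Let $T_\pi$ be $T_0$ with the listed cells overwritten. It agrees with the true memory outside $W_j\setminus W_{j'}$. On $E_j$, one of two cases occurs.

*Case 1: The query reads no cell of $W_j\setminus W_{j'}$.* This is always the case for rank queries. The answer then equals the answer computed on $T_\pi$. By Lemma 3.2(a), (8) and (10), this case contributes probability at most $2\gamma$.

*Case 2: A range query reads exactly one such cell, and that cell lies in $W_{j-1}$.* Suppose the cell is first read at probe $s\le t$. Until then, the execution agrees with the execution on $T_\pi$. So the address of the cell is $\alpha(\pi,e)$, defined as the $s$-th address read on $T_\pi$ (and arbitrarily if there is none). The answer is obtained by running the query on $T_\pi$ with this one cell replaced by its true content.

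Apply Lemma 3.2(b) with $L=W_{j-1}$ and $k=w/\gamma$. Here $j\ge1$ and $m_j^2\ge wBz_{j-1}$, so (7) gives

$$\frac{k^2\,\mathbb E|L|}{m_j^2}\le\frac{w^2}{\gamma^2}\cdot\frac{8u\kappa z_{j-1}}{wBz_{j-1}}=\gamma.$$

Each value of $s$ therefore contributes probability at most $4\gamma$.

Summing over levels and cases, the answer has error at most $2\epsilon$ with probability at most $4\gamma(t+1)^2\le2/5$. This contradicts (6).

Hence $z_t(B)>M/\Lambda$. By Lemma 3.4, $B\ge B_t(M/\Lambda)\ge cB_t(M)$, and so

$$u=\frac{\gamma^3B}{8w\kappa}\ge c\,t^{-11}\,\frac{B_t(M)}{wK}.$$

Together with (9), this proves the lower bound. ∎

### B.6 Proofs of the Corollaries

**Corollary 4.2.** For the upper bound, use the estimator of Section B.4. The expected absolute increment of $D_I$ over any part of a bin $R$ is at most $2\sqrt\lambda+\Delta(R)$, where

$$\Delta(R)=\sum_{l\in I}\int_R|g_l-g|+\frac{|I|}{\sigma}\sum_{l\le\sigma}\int_R|g_l-g|.$$

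The second sum is absent in the known setting. The values $\Delta(R)$ add up to at most $4\delta|I|\le4\delta\lambda m$. So the bound $2\sqrt\lambda+\Delta(R)$ averages to at most $\eta$ over the $m$ bins. The expectation of (3), averaged over a uniform $x$, is then at most $2\eta+1/n$. The rest of the proof is unchanged.

For the lower bound, the hard instances remain admissible. Their queries form half of the query space, so the average error on them is at most $2\epsilon$. Run Section B.5 with $2\epsilon$ in place of $\epsilon$. This changes $K$, $M$ and $\Psi$ by constant factors, and $8\Lambda K\le n$ still holds for large $n$. ∎

**Corollary 4.3.** For the lower bound, i.i.d. uniform data is admissible in every setting, and rank queries are a special case of range queries. Suppose both operations take time at most $t\le\log n$. Then $u\le t$. Theorem 4.1 in the known setting with $\delta=0$ gives

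$$(n/\epsilon^2)^{1/t}\le Ct^{12}w\epsilon^2.$$

Since $n/\epsilon^2\ge n^{0.02}$, it follows that $t=\Omega(\log n/\log(\epsilon\log n))$.

For the upper bound, use $m=\lceil200M\rceil$ equal bins. Estimate $r_i(x)$ by the number of keys in the whole bins to the left of $x$, plus $i$ times the length of the remaining piece. The expected error on that piece is at most $\sqrt{2n/m}+\delta n/m$ in the known setting and $3n/m$ in the unknown setting. Both are below $\epsilon/4$. It remains to count the keys in whole bins.

If $\epsilon\le\log^3n$, count them exactly. Prefix sums of $m$ counters under unit increments can be maintained in $O(m)$ words with $O(\log n/\log\log n)$ time per operation (Dietz, 1989; Pătraşcu & Demaine, 2006, Theorem 2.3).

Otherwise, build a tree over the bins with fanout $f=\lceil\sqrt\epsilon\rceil$ and depth $d=O(\log n/\log\epsilon)$. Each node keeps the exact count of each child. It also keeps their prefix sums, which it recomputes after every $f$ insertions that pass through it. Queries take $O(d)$ time, and insertions take $O(d)$ amortized time. The stale prefix sums miss at most $df\le\epsilon/4$ keys per endpoint, so the total expected error is at most $\epsilon$. ∎

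**Corollary 4.4.** Round uniform keys to $2n$ equal bins. An exact structure on the rounded keys answers range queries on the original keys with expected error at most 1. Theorem 4.1 in the known setting with $\epsilon=1$ and $\delta=0$ gives the lower bound $\Omega(B_t(n)/w)=\tilde\Omega(n^{2/t})$.

For the upper bound, use a tree with $\lfloor t/2\rfloor$ levels of fanout $O(n^{2/t})$, where each node stores the prefix sums of its children. A query reads two cells per level. If $t$ is odd, add a root of fanout $O(n^{1/t})$ that stores the difference of prefix sums for every pair of its children. The root takes one probe. An insertion changes $O(n^{2/t})$ cells. ∎
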